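\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Cost of Unknown Covariance for Private\\ Mean Estimation from Gaussian-Noised Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The instance-optimal private mean estimator of Huang, Liang, and Yi sees its data only through adaptively chosen sums masked with Gaussian noise. It avoids the roughly $d^{3/2}$ samples that covariance estimation takes in $d$ dimensions, but gives up accuracy in the Mahalanobis distance. We show that this trade-off binds every mechanism of this kind whose zCDP budget is $\rho\le c/\log n$, for a small constant $c$. Constant Mahalanobis error, for Gaussians with condition number up to $\kappa\ge d^2$, takes $n=\Omega(d^{3/2}\sqrt{\log\kappa/\rho})$ samples, however many sums are used. For $\kappa$ polynomial in $d$ this is tight up to logarithmic factors, while unrestricted mechanisms need only $\tilde O(d/\sqrt\rho)$ samples. For larger budgets $\rho\le1$ we prove the weaker bound $n\ge d^{4/3}$. The main tool is an indistinguishability theorem for noisy sums that holds even when the noise is far below the sampling error.
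\end{abstract}

\section{Introduction}
A differentially private estimate of a mean has to be noisy, and one would like the noise to follow the shape of the data. Huang, Liang, and Yi \cite{HLY} showed how to adapt to one feature of this shape, the diameter $w(\mathcal D)$. For a dataset $\mathcal D$ of $n=\tilde\Omega(\sqrt{d/\rho})$ points in $d$ dimensions, their $\rho$-zCDP mechanism estimates the empirical mean with $\ell_2$ error $\tilde O(\sqrt{d/\rho})\cdot w(\mathcal D)/n$. Every access to the data is a sum with Gaussian noise, which makes the mechanism fast and easy to distribute.

Suppose now that the points are drawn from $\N(\mu,\Sigma)$, with \textit{a priori} bounds $|\mu|\le R$ and $\Id\preceq\Sigma\preceq\kappa\Id$, where $|\cdot|$ is the $\ell_2$ norm. Say that a mechanism has \textit{Mahalanobis error} $\alpha$ if, for all such $\mu$ and $\Sigma$, its output satisfies $|\Sigma^{-1/2}(\hat\mu-\mu)|\le\alpha$ with probability at least $2/3$. Huang et al.\ point out that their method saves the $\tilde O(d^{3/2}/\sqrt\rho)$ samples spent on estimating $\Sigma$ in \cite{KLSU}, and that it loses the Mahalanobis guarantee in return. This raises two questions: (1) whether a cleverer choice of sums can have both; and (2) whether it can improve their $\ell_2$ bound on low-dimensional data before there are enough samples to learn the subspace. We answer both in the negative for $\rho\le c/\log n$.

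\subsection{Noisy-Sum Mechanisms}
We consider the following class, a version of the SuLQ model of Blum et al.~\cite{BDMN}.

\begin{definition}[Noisy-Sum Mechanism]\label{def:ns}
Let the data be $x_1,\dots,x_n\in\mathcal X$. In step $t=1,\dots,T$, the mechanism chooses functions $f_{t,1},\dots,f_{t,n}:\mathcal X\to\R$, based on its coins and the earlier answers, and receives
\[
a_t=\sum_{i=1}^n f_{t,i}(x_i)+g_t,
\]
where the $g_t\sim\N(0,1)$ are independent. Its output is a function of the coins and the answers. It has budget $\rho$ if, in every run, $\sum_t(f_{t,i}(x)-f_{t,i}(x'))^2\le2\rho$ for all $i,x,x'$.
\end{definition}

Three comments are in order. (1) After rescaling, any adaptive composition of Gaussian mechanisms applied to vector sums, with zCDP parameters adding up to $\rho$, has this form. This covers the estimator of \cite{HLY}, the CoinPress mean estimator \cite{CoinPress}, and noisy gradient descent with public batches. (2) There is no limit on $T$, on the complexity of the functions, or on the running time. Samples may be split or reused freely. (3) The class does not cover other noise distributions, non-additive statistics, or amplification by secret subsampling.

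\subsection{Our Results}
Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line, and $n\ge2$. Our main results assume $\rho\le c/\log n$. This holds when the budget is calibrated in the standard way to $(\varepsilon,\delta)$-DP with $\delta\le1/n$ and $\varepsilon$ a small constant (Section \ref{sec:dp}).

(1) Let $d\ge C$, $\alpha\le1$, $\kappa\ge2$, and $R\ge\sqrt{\kappa d}$. A noisy-sum mechanism with Mahalanobis error $\alpha$ needs
\begin{equation}\label{eq:main}
n=\Omega\left(\frac{d^{3/2}}{\sqrt\rho}\sqrt{\log\Big(1+\frac{\kappa}{d\alpha^2}\Big)}\right)
\end{equation}
samples (Theorem \ref{thm:mah}). For $\kappa\le d\alpha^2$ this is $\Omega(d\sqrt\kappa/(\alpha\sqrt\rho))$, the privacy cost of running \cite{HLY} directly. For $\kappa\ge d^2$ it is $\Omega(d^{3/2}\sqrt{\log\kappa/\rho})$, the cost of estimating $\Sigma$ first as in \cite{KLSU}. When all parameters are polynomial in $d$, the better of these two strategies is therefore optimal up to logarithmic factors (Remark \ref{rem:tight}).

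(2) Suppose the data are standard Gaussian on an unknown affine subspace of dimension $k$, where $3\le k\le d/2$, and $R\ge\sqrt k$. For all $\sqrt{d/\rho}\le n\le k\sqrt{d/\rho}$, a noisy-sum mechanism has $\ell_2$ error $\Omega(\sqrt{dk}/(\sqrt\rho\,n))$, even for the empirical mean (Theorem \ref{thm:flat}). Such data have diameter $\tilde O(\sqrt k)$, so the bound of \cite{HLY} is nearly tight for them.

We do not reach \eqref{eq:main} for budgets between $c/\log n$ and $1$. There we prove $n\ge d^{4/3}$ when $\kappa\ge Cd$ (Corollary \ref{cor:const}), which is still polynomially more than unrestricted mechanisms need.

The difficulty is that a noisy sum is not a statistical query. Its noise can be as small as $1/\sqrt\rho$, while its sampling error is of order $\sqrt n$, so the answers reflect the sample and not only the distribution. Comparing runs on two independent samples costs about $\rho n$ in KL divergence. Our argument can afford only about $d$, so at $n=d^{3/2}/\sqrt\rho$ this comparison works only for $\rho=O(1/d)$. Theorem \ref{thm:kl} removes the $\rho n$ term altogether. It applies to arbitrary distributions, and it is the main technical contribution of the paper.

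\subsection{Related Work}
Without a restriction on the mechanism, the covariance can be bypassed. Brown et al.~\cite{BGSUZ} achieve Mahalanobis error $\alpha$ under $(\varepsilon,\delta)$-DP with $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ samples, and \cite{BHS,DHK} do so in polynomial time. Asi, Ullman, and Zakynthinou \cite{AUZ} obtain this bound under pure DP, with logarithmic dependence on $R$ and $\kappa$, which gives $\rho$-zCDP for $\varepsilon=\sqrt{2\rho}$. Hence \eqref{eq:main} cannot follow from privacy alone. In particular, it does not follow from the $d^{3/2}$ lower bound for estimating $\Sigma$ itself \cite{KMS}.

The closest lower bounds are by Gaucher et al.~\cite{GLSUZ}, and they hold for all $(\varepsilon,\delta)$-DP mechanisms with $\delta\lesssim1/n$. They show that finite Mahalanobis error needs about $d$ samples, and that a Gaussian on a random $k$-dimensional subspace forces $\ell_2$ error $\sqrt{dk}/n$ while $n\log n\lesssim k$. This range cannot be extended much in general, because the subspace can then be learned \cite{SS}. For noisy sums we extend it by a factor of about $\sqrt{d/\rho}$. We use the same hard family, and, like them, the fact that a direction not spanned by the sample is uniformly random. In our range, however, the sample does span the subspace. We show that, up to a bounded KL divergence, the mechanism behaves as if it did not.

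Our notion of closeness between distributions is a form of the discrimination norm used for statistical queries \cite{Kearns,FPV}, where hiding a random direction is also standard \cite{DKS}. Lower bounds for statistical queries and for the local model \cite{KLNRS,DR} do not apply once the answers are more precise than the sampling error. Indeed, sufficiently precise sums can simulate any sample-based algorithm \cite{AKMSS}. That a random hyperplane section represents the sphere well is the theme of Klartag and Regev \cite{KR}. Our smoothness lemma borrows duplicated variables from correlation inequalities \cite{Ginibre} and the Gaussian shift from the proof of the dual Sudakov inequality \cite{LT}. It plays the role of the smoothing parameter of a lattice \cite{MR}.

\section{Preliminaries}
\subsection{Differential Privacy}\label{sec:dp}
\begin{definition}[zCDP \cite{BS}]
A mechanism $M$ is $\rho$-zCDP if, for all datasets $\mathcal D,\mathcal D'$ differing in one entry and all $\lambda>1$, the R\'enyi divergence of order $\lambda$ between $M(\mathcal D)$ and $M(\mathcal D')$ is at most $\rho\lambda$.
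\end{definition}
A noisy-sum mechanism with budget $\rho$ is $\rho$-zCDP by adaptive composition \cite{BS,FZ}. It is therefore $(\varepsilon,\delta)$-DP for $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}$ \cite{BS}. A budget chosen by this formula satisfies $\rho\le\varepsilon^2/(4\log(1/\delta))$. Our proofs use only Definition \ref{def:ns}.

\subsection{Analytic Tools}
All functions are measurable, and $Ph$ or $P[h]$ denotes $\int h\,dP$. Let $\gamma$ be the standard Gaussian density on $\R^T$. If $S$ is a bounded random vector and $p(y)=\E\gamma(y-S)$, then differentiation gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
y+\nabla\log p(y)=\E[S\mid y],\qquad \Id+\nabla^2\log p(y)=\mathrm{Cov}[S\mid y],
\end{equation}
where conditioning on $y$ means reweighting by $\gamma(y-S)$. The function $p$ extends to an entire function on $\mathbb C^T$, with $|p(y+\mathrm i\theta)|\le e^{|\theta|^2/2}p(y)$ for real $y,\theta$. We also use the following classical facts.

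\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item (Pr\'ekopa--Leindler) If $F_1,F_2,F_3\ge0$ satisfy $F_1(a+b)F_2(a-b)\le F_3(a)^2$ for all $a,b\in\R^T$, then $\int F_1\int F_2\le(\int F_3)^2$.
\item (Gaussian shift) If $\zeta\sim\N(0,\sigma^2\Id)$ and $\mathcal S=-\mathcal S$, then $\Pr[\zeta\in b+\mathcal S]\ge e^{-|b|^2/(2\sigma^2)}\Pr[\zeta\in\mathcal S]$.
\item (Borel--Carath\'eodory) If $F$ is holomorphic on $|z|\le H$, with $F(0)=0$ and $\mathrm{Re}\,F\le m$, then $|F|\le2m$ on $|z|\le H/2$.
\end{enumerate}
\end{lemma}

\section{Our Method}\label{sec:method}
We will hide a distribution $P$ among alternatives $Q_v$, where $v$ is a random index.

\begin{definition}
The family $\{Q_v\}$ is $\beta$-close to $P$ if there is a distribution $\nu$ such that $\E_v(Q_vh-Ph)^2\le\beta^2\,\nu[h^2]$ for all bounded $h:\mathcal X\to\R$.
\end{definition}

Note that each $Q_v$ may be singular with respect to $P$. In this section we fix a noisy-sum mechanism $M$ with budget $\rho\le1$, distributions $P_1,\dots,P_n$, and families $\{Q_{i,v}\}$ that are $\beta$-close to $P_i$. Put
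\[
K:=\E_v\,\KL\big(M(P_1\times\dots\times P_n)\,\big\|\,M(Q_{1,v}\times\dots\times Q_{n,v})\big),\qquad A:=\sqrt\rho\,n\beta .
\]
If every sum were replaced by its expectation, we would have $K=O(A^2)$. Our goal is nearly the same bound for the actual sums.

\subsection{Splitting the Noise}\label{sec:split}
By convexity of KL we may fix the coins of $M$. By subtracting constants we may assume that all $f_{t,i}$ vanish at some fixed point of $\mathcal X$. Let $\phi_i(x):=\sqrt2\,(f_{t,i}(x))_{t\le T}$ and $\eta:=2\sqrt\rho$. The map $\phi_i$ is determined by the answers $a=(a_t)$. Its range contains $0$ and has diameter at most $\eta$.

All expectations refer to the experiment in which $M$ runs on independent $X_i\sim P_i$, and $v$ is drawn independently. We write $Q_i$ for $Q_{i,v}$, and $\|\cdot\|$ for $(\E|\cdot|^2)^{1/2}$. Draw a further independent $G\sim\N(0,\Id_T)$. Then $g':=(g+G)/\sqrt2$ and $g'':=(g-G)/\sqrt2$ are independent standard Gaussians. For $I\subseteq[n]$, define
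\[
Y_I:=\sum_{i\in I}\phi_i(X_i)+g',\qquad p_I(y):=\int\gamma\Big(y-\sum_{i\in I}\phi_i(x_i)\Big)\prod_{i\in I}P_i(dx_i),
\]
where the maps $\phi_i$ are held fixed in the integral. Define $q_I$ in the same way from the $Q_i$, and let $L_I:=\log(q_I/p_I)$. Note that $L_\emptyset=0$ and that $\nabla L_I$ is bounded.

We have $a=(Y_{[n]}+g'')/\sqrt2$. Hence, given the data, the pair $(a,Y_{[n]})$ has density proportional to $\gamma(y-\sum_i\phi_i(x_i))\,\gamma(\sqrt2a-y)$. The second factor does not involve the data. This gives the first two of the following facts, and the third holds because $a$ does not depend on $G$.
\begin{itemize}
\item[(F1)] By data processing, $K\le-\E L_{[n]}(Y_{[n]})$.
\item[(F2)] Given $\mathcal G_I:=(a,Y_I,(X_j)_{j\notin I},v)$, the law of $(X_i)_{i\in I}$ is $\prod_{i\in I}P_i$ reweighted by $\gamma(Y_I-\sum_{i\in I}\phi_i(x_i))$.
\item[(F3)] Given $\mathcal H:=(X,g,v)$, the functions $\phi_i,p_I,q_I$ are fixed, and $Y_I$ is a constant plus $G/\sqrt2$.
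\end{itemize}
Fact (F3) is the reason for splitting the noise. It provides Gaussian randomness to which the mechanism cannot adapt.

Next we single out one sample. Fix $i\in I$, let $J:=I\setminus\{i\}$, and drop the subscript $i$ from $\phi_i,P_i,Q_i$. For $y\in\R^T$ define
\[
r(y,x):=\frac{p_J(y-\phi(x))}{p_I(y)},\qquad h(y,x):=L_J(y-\phi(x))-L_J(y),\qquad Z:=Q[r],
\]
and three distributions on $\mathcal X$,
\[
P^*:=rP,\qquad \tilde Q:=\frac{rQ}{Z},\qquad Q^*:=\frac{q_J(y-\phi)}{q_I(y)}\,Q\ \propto\ e^h\tilde Q .
\]
Thus $P^*$ and $Q^*$ are the posteriors of the $i$-th sample under the two hypotheses. In between, $\tilde Q$ combines the prior $Q$ with the likelihood $r$, which does not depend on $v$. Unless we say otherwise, everything is evaluated at $y=Y_I$. With $\Delta:=Q-P$ we have $Z-1=\Delta[r-1]$, and for any bounded function $\chi$,
\begin{equation}\label{eq:diff}
(\tilde Q-P^*)\chi=\Delta[r\chi]-(Z-1)\,\tilde Q\chi .
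\end{equation}
If $\psi$ is a random bounded function on $\mathcal X$, scalar or vector valued, that is independent of $v$, then $\beta$-closeness gives
\begin{equation}\label{eq:close}
\|\Delta\psi\|\le\beta\sup_x\|\psi(x)\| .
\end{equation}

\begin{lemma}\label{lem:mom}
For all $x\in\mathcal X$ and $t\in[0,1]$, we have $\E\,r(Y_I+t\phi(x),x)^{\pm4}\le C$. Moreover, $\|Z-1\|\le C\eta\beta$ and $\E Z^{-4}\le C$. If $\chi$ is a random function that does not depend on $v$ and $|\chi|\le7\eta$, then $\|(\tilde Q-P^*)\chi\|\le C\eta\beta$.
\end{lemma}
\begin{proof}
Let $\mathcal E(z):=\gamma(g'-z)/\gamma(g')=\exp(\ip{g'}{z}-|z|^2/2)$. By (F2),
\begin{equation}\label{eq:r}
r(Y_I+t\phi(x),x)=\frac{\E[\mathcal E((1-t)\phi(x)-\phi(X_i))\mid\mathcal G_I]}{\E[\mathcal E(-t\phi(x))\mid\mathcal G_I]} .
\end{equation}
Both arguments $z$ of $\mathcal E$ have norm at most $\eta$, and each coordinate $z_s$ is determined by the data and $a_1,\dots,a_{s-1}$. Conditioning on one step at a time gives $\E\mathcal E(\lambda z)=1$ for all $\lambda$. So $\E\mathcal E(z)^\lambda\le e^{\lambda(\lambda-1)\eta^2/2}$ for $\lambda\notin(0,1)$. By Jensen's inequality, the numerator and the denominator of \eqref{eq:r} obey the same bound, and the first claim follows from Cauchy--Schwarz.

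At $t=0$ the denominator is $1$, so $\E r=1$ and $\E(r-1)^2\le e^{\eta^2}-1\le C\eta^2$. Now \eqref{eq:close} bounds $\|Z-1\|$, and $Z^{-4}\le Q[r^{-4}]$ bounds $\E Z^{-4}$. The last claim follows from \eqref{eq:diff} and \eqref{eq:close}.
\end{proof}

\subsection{Removing One Sample at a Time}
We now reduce the problem to bounding the gradient of the log-likelihood ratio. Let
\[
\Gamma:=\max_{I\subseteq[n]}\Big\|\sup_{|z|\le2\eta}|\nabla L_I(Y_I+z)|\Big\| .
\]

\begin{lemma}\label{lem:peel}
$K\le CA(1+\Gamma)$.
\end{lemma}
\begin{proof}
By the definitions and Jensen's inequality,
\[
L_I(y)=L_J(y)+\log Z+\log\tilde Q[e^h]\ge L_J(y)+\log Z+\tilde Qh .
\]
Since $Y_J=Y_I-\phi(X_i)$, (F2) gives $\E L_J(Y_J)=\E[L_J(Y_I)+P^*h]$. Together with \eqref{eq:diff}, this yields
\begin{equation}\label{eq:step}
\E L_J(Y_J)-\E L_I(Y_I)\le-\E\log Z+\E[(Z-1)\tilde Qh]-\E\Delta[rh].
\end{equation}
The first term is at most $\E[|Z-1|/Z]\le C\eta\beta$. The second is at most $C\eta\beta\cdot\eta\Gamma$, because $|h|\le\eta\sup_{|z|\le2\eta}|\nabla L_J(Y_J+z)|$.

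We cannot apply \eqref{eq:close} to the third term directly, since $h$ depends on $v$. Write $h(y,x)=-\int_0^1\ip{\nabla L_J(y-t\phi(x))}{\phi(x)}\,dt$. Condition on $\mathcal H$, and for each $x$ and $t$ substitute $y+t\phi(x)$ for $y$ in the Gaussian integral given by (F3). We obtain $-\E\Delta[rh]=\E\ip{\nabla L_J(Y_I)}{\Delta\psi}$, where
\[
\psi(x):=\phi(x)\int_0^1r(Y_I+t\phi(x),x)\,e^{-\sqrt2\,t\ip{G}{\phi(x)}-t^2|\phi(x)|^2}\,dt .
\]
This function is independent of $v$. Both factors in the integrand have bounded fourth moments, the second because $G$ is independent of $\phi$. So $\|\psi(x)\|\le C\eta$, and by \eqref{eq:close} the third term is at most $C\eta\beta\Gamma$. Summing \eqref{eq:step} over $I=[i]$ for $i=1,\dots,n$ and using (F1) proves the lemma.
\end{proof}

\subsection{Smoothness of Noisy Sums}
To bound $\Gamma$, we need to know that $\log p_I$ and $\log q_I$ are very smooth at the scale $\eta$ of a single sample. This is where we first use that the budget is small.

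\begin{lemma}\label{lem:smooth}
Let $S$ be a sum of at most $n$ independent random vectors in $\R^T$ of norm at most $\eta$, where $\eta^2\le1/(64\log(4n))$. Let $p(y)=\E\gamma(y-S)$. Then for every $y\in\R^T$:
\begin{enumerate}
\item $\nabla^2\log p(y)$ has operator norm at most $7$.
\item For every real unit vector $e$, the function $z\mapsto\partial_e\log p(y+z)$ is holomorphic on the complex ball $|z|\le1/(24\eta)$, where it differs from its value at $0$ by at most $6/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S'$ be an independent copy of $S$, and let $\psi_j$ be half the difference of their $j$-th summands, so $|\psi_j|\le\eta$. For $z\in\mathbb C^T$, with $z^2:=\sum_tz_t^2$, the product $\gamma(y+z-S)\gamma(y-z-S')$ is a constant times $\exp(-|y-\frac{S+S'}2|^2-(z-\sum_j\psi_j)^2)$. Exchanging the two $j$-th summands flips $\psi_j$ and preserves $S+S'$. We average over these exchanges and use $e^{-z^2}\propto\int e^{-|\zeta|^2/4+\mathrm i\ip\zeta z}d\zeta$. Up to a positive constant factor, this gives
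\begin{equation}\label{eq:dup}
p(y+z)\,p(y-z)=\E\Big[e^{-|y-\frac{S+S'}2|^2}\Lambda(z)\Big],\quad \Lambda(z):=\int e^{-|\zeta|^2/4+\mathrm i\ip\zeta z}\prod_j\cos\ip\zeta{\psi_j}\,d\zeta .
\end{equation}

We show that $\Lambda$ is dominated by the region around $0$ where all the cosines are positive. Let $B(t):=\cos t$ for $|t|\le\pi/2$, and $B(t):=0$ otherwise. Fix a real $\theta$ with $|\theta|\le H:=1/(6\eta)$. For each integer vector $m=(m_j)$, put
\[
F_m(\zeta):=e^{-|\zeta|^2/4+\ip\zeta\theta}\prod_jB(\ip\zeta{\psi_j}-\pi m_j),\qquad F^\circ(\zeta):=e^{-|\zeta|^2/4}\prod_jB(\ip\zeta{\psi_j}).
\]
Then $\Lambda(-\mathrm i\theta)=\sum_m(-1)^{\sum_jm_j}\int F_m$, and $\int F_0\ge\int F^\circ$ because $F^\circ$ is even. We claim that
\begin{equation}\label{eq:tail}
\sum_{m\ne0}\int F_m\le\frac12\int F^\circ .
\end{equation}
Since $B(s+t)B(s-t)\le B(s)^2B(t)^2$, we have $F_m(b+a)F_m(b-a)\le F_m(b)^2F^\circ(a)^2$. The Pr\'ekopa--Leindler inequality, applied to $F_m$ and its reflection, gives $\int F_m\le\max F_m\cdot\int F^\circ$.

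It remains to add up the maxima. We ignore those $m$ with $F_m\equiv0$. Let $b_m$ maximize $F_m$, and let $\omega_m:=\prod_jB(\ip{b_m}{\psi_j}-\pi m_j)$. For $m\ne0$, some $|\ip{b_m}{\psi_j}|$ exceeds $\pi/2$, so $|b_m|\ge\pi/(2\eta)\ge8|\theta|$. Hence
\[
\max F_m\le e^{-|b_m|^2/8}\omega_m\le e^{-\pi^2/(64\eta^2)}\cdot e^{-|b_m|^2/16}\omega_m .
\]
Let $\bar B(t):=\max_{|s|\le1/2}B(t+s)$. Then $\sum_{l\in\mathbb Z}\bar B(t-\pi l)\le1$, because where two terms overlap they add up to $\sin(\frac12-u)+\sin(\frac12+u)\le1$ for some $|u|\le\frac12$. Draw $\zeta\sim\N(0,8\Id)$. By a union bound, the symmetric set $\mathcal S:=\{\zeta:\max_j|\ip\zeta{\psi_j}|\le\frac12\}$ has probability at least $1-2ne^{-1/(64\eta^2)}\ge\frac12$. By the Gaussian shift inequality,
\[
1\ge\sum_m\E_\zeta\prod_j\bar B(\ip\zeta{\psi_j}-\pi m_j)\ge\sum_m\Pr[\zeta\in b_m+\mathcal S]\,\omega_m\ge\frac12\sum_me^{-|b_m|^2/16}\omega_m .
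\]
Therefore $\sum_{m\ne0}\max F_m\le2(4n)^{-\pi^2}\le\frac12$, which proves \eqref{eq:tail}.

By \eqref{eq:tail}, $\Lambda(\pm\mathrm i\theta)\ge\frac12\int F^\circ>0$. So \eqref{eq:dup} shows that $p(y+\mathrm i\theta)\ne0$ for all real $y$ and $|\theta|\le H$. The case $\theta=0$ of \eqref{eq:tail} also gives $|\Lambda(z)|\le\frac32\int F^\circ\le3\Lambda(0)$ for real $z$, and so $p(y+z)p(y-z)\le3p(y)^2$. For $|z|=1$, this says that $\E\exp\ip z{S-S'}\le3\exp(1)$ when $S,S'$ are independent draws conditioned on $y$. The left side is at least $1+\mathrm{Var}[\ip zS\mid y]$, so the first claim follows from \eqref{eq:tweedie}.

For the second claim, $F(z):=\log p(y+z)-\log p(y)-\ip{\nabla\log p(y)}z$ is holomorphic on $|z|\le H$, and $\mathrm{Re}\,F\le\frac72|\mathrm{Re}\,z|^2+\frac12|\mathrm{Im}\,z|^2\le4H^2$ there. The Borel--Carath\'eodory inequality on each complex line through $0$ gives $|F|\le8H^2$ on $|z|\le H/2$. Cauchy's estimate then gives $|\partial_eF|\le32H\le6/\eta$ on $|z|\le H/4$.
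\end{proof}

A function this smooth is close to a polynomial of low degree, so it is positively correlated with a small shift of itself.

\begin{lemma}\label{lem:shift}
Let $\eta\le c$, $|u|\le\eta$, and $s\sim\N(0,\frac12)$. Let $F$ and $\log W$ be $24\eta$-Lipschitz real functions on $\R$. Suppose $F$ extends holomorphically to the disc of radius $1/(24\eta)$ around $0$, with $|F-F(0)|\le24$ there. Then
\[
\E[W(s)F(s)F(s+u)]\ge\tfrac12\E[W(s)F(s)^2]-Ce^{-c/\eta^2}\,\E W(s).
\]
\end{lemma}
\begin{proof}
Assume $W(0)=1$, and write $\|f\|_W^2:=\E[W(s)f(s)^2]$. Let $N:=\lfloor c_1/\eta^2\rfloor\ge1$ for a small constant $c_1$. For a polynomial $f$ of degree at most $N$, the Hermite expansion gives $\|f'\|\le\sqrt{2N}\|f\|$. By Taylor's formula, for $|t|\le12\eta$,
\[
\|f(\cdot+t)-f\|\le(e^{|t|\sqrt{2N}}-1)\|f\|\le0.01\|f\| .
\]
Now $W^{\pm1}\le e^{24\eta s}+e^{-24\eta s}$, and $\E[e^{\pm24\eta s}f^2]=e^{144\eta^2}\|f(\cdot\pm12\eta)\|^2$. So $\E[W^{\pm1}f^2]\le3\|f\|^2$, and by Cauchy--Schwarz also $\|f\|^2\le3\|f\|_W^2$. It follows that $\E W\ge\frac13$ and $\|f(\cdot+u)-f\|_W\le0.03\|f\|_W$.

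Take $f$ to be the Taylor polynomial of $F$ of degree $N$. For $j\ge1$, the $j$-th Taylor coefficient is at most $24(24\eta)^j$ in absolute value. Hence $|F(s)-f(s)|\le25(48\eta|s|)^N$ for all real $s$. Indeed, for $48\eta|s|\le1$ we sum the tail of the series, and otherwise we bound $|F-F(0)|$ and $|f-F(0)|$ separately. By the Gaussian moment bounds, $F-f$ and its shift by $u$ both have $W$-norm at most $C(C\eta\sqrt N)^N\le Ce^{-N}$. Therefore $\|F(\cdot+u)-F\|_W\le0.03\|F\|_W+Ce^{-N}$. The left side of the claim is then at least $0.97\|F\|_W^2-Ce^{-N}\|F\|_W\ge\frac12\|F\|_W^2-Ce^{-2N}$.
\end{proof}

\subsection{Bounding the Gradient}
By \eqref{eq:tweedie}, the gradient is a difference of posterior means. Restoring the subscript $i$, we split it as
\begin{equation}\label{eq:grad}
\nabla L_I=\sum_{i\in I}(b_i+e_i),\qquad b_i:=(\tilde Q_i-P_i^*)\phi_i,\qquad e_i:=(Q_i^*-\tilde Q_i)\phi_i .
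\end{equation}
The term $b_i$ is the direct effect of changing the prior of the $i$-th sample, and $\|b_i\|\le C\eta\beta$ by Lemma \ref{lem:mom}. The term $e_i$ is the feedback from changing the priors of all the other samples. We do not bound its size. Instead we show that it points against the gradient, up to a negligible error.

\begin{lemma}\label{lem:feedback}
If $\rho\le c/\log n$, then $\E\ip{\nabla L_I}{e_i}\le C(\eta^2\beta^2+1/n)$ for all $i\in I$.
\end{lemma}
\begin{proof}
We drop the subscript $i$ again. Lemma \ref{lem:smooth} applies to $p_J$ and $q_J$. Differentiating $p_I(y)=P[p_J(y-\phi)]$ and $q_I(y)=Q[q_J(y-\phi)]$ gives
\begin{equation}\label{eq:two}
\nabla L_I=Q^*[\nabla L_J(y-\phi)]+(Q^*-P^*)\chi,
\end{equation}
where $\chi(x):=\nabla\log p_J(y-\phi(x))-\nabla\log p_J(y)$. Here $|\chi|\le7\eta$, and $\chi$ does not depend on $v$. Let
\[
D:=(Q^*-\tilde Q)h=\KL(Q^*\|\tilde Q)+\KL(\tilde Q\|Q^*).
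\]
By Pinsker's inequality, $|e|\le\eta\sqrt D$ and $|(Q^*-\tilde Q)\chi|\le7\eta\sqrt D$. With Lemma \ref{lem:mom}, the second term of \eqref{eq:two} contributes
\begin{equation}\label{eq:minor}
\E\ip{(Q^*-P^*)\chi}{e}\le8\eta^2\,\E D+\|(\tilde Q-P^*)\chi\|^2\le\tfrac12\E D+C\eta^2\beta^2 .
\end{equation}

For the first term, we interpolate from $\tilde Q$ to $Q^*$ by the distributions $Q^\lambda\propto e^{\lambda h}\tilde Q$. Differentiating in $\lambda$ shows that for any bounded $\psi$,
\begin{equation}\label{eq:cov}
(Q^*-\tilde Q)\psi=\frac12\int_0^1\!\iint(h(y,x)-h(y,x'))(\psi(x)-\psi(x'))\,Q^\lambda(dx)Q^\lambda(dx')\,d\lambda .
\end{equation}
Let $\mathrm{Av}$ denote the average over independent $\lambda,t$ uniform in $[0,1]$ and $x,x',x''\sim Q$. For each value of these variables, define
\begin{gather*}
z:=t\phi(x)+(1-t)\phi(x'),\qquad F(y):=\ip{\nabla L_J(y)}{\phi(x')-\phi(x)},\\
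W(y):=\frac{dQ^\lambda}{dQ}(x)\,\frac{dQ^\lambda}{dQ}(x')\,\frac{dQ^1}{dQ}(x'').
\end{gather*}
Then $\mathrm{Av}\,W=1$, and $h(y,x)-h(y,x')$ is the average of $F(y-z)$ over $t$. Applying \eqref{eq:cov} with $\psi=\phi$, and then with $\psi=h$ and Jensen's inequality, we get
\begin{align*}
-\ip{Q^*[\nabla L_J(y-\phi)]}{e}&=\tfrac12\mathrm{Av}\big[W(y)F(y-z)F(y-\phi(x''))\big],\\
D&\le\tfrac12\mathrm{Av}\big[W(y)F(y-z)^2\big].
\end{align*}

We compare the two right sides using Lemma \ref{lem:shift}. Fix $\mathcal H$, the variables $\lambda,t,x,x',x''$, and the component of $G$ orthogonal to the vector $z-\phi(x'')$. This vector has length at most $\eta$, and if it is zero there is nothing to prove. By (F3), $y=Y_I$ now moves along a line parallel to it, with an $\N(0,\frac12)$ coordinate. By Lemma \ref{lem:smooth}, on this line $F(y-z)$ is $14\eta$-Lipschitz, and it stays within $12$ of its central value on the required disc.

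To check the hypothesis on $W$, let $\ell:=(1-\lambda)\log p_J+\lambda\log q_J$. The gradient in $y$ of $\log\frac{dQ^\lambda}{dQ}(x)$ is $\nabla\ell(y-\phi(x))-Q^\lambda[\nabla\ell(y-\phi)]$, which has norm at most $7\eta$. So $\log W$ is $21\eta$-Lipschitz. We apply Lemma \ref{lem:shift} and average over everything that we fixed:
\[
\E\ip{Q^*[\nabla L_J(y-\phi)]}{e}\le-\tfrac12\E D+Ce^{-c/\eta^2}\le-\tfrac12\E D+C/n .
\]
Adding \eqref{eq:minor} proves the lemma.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:kl}
Let $M$ be a noisy-sum mechanism with budget $\rho\le c/\log n$, and let $\{Q_{i,v}\}$ be $\beta$-close to $P_i$ for each $i$. Then $K\le CA(A+1)$, where $A=\sqrt\rho\,n\beta$.
\end{theorem}
\begin{proof}
Take the inner product of \eqref{eq:grad} with $\nabla L_I$. By Lemmas \ref{lem:mom} and \ref{lem:feedback},
\[
\|\nabla L_I(Y_I)\|^2\le CA\,\|\nabla L_I(Y_I)\|+C(A^2+1).
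\]
So $\|\nabla L_I(Y_I)\|\le C(A+1)$. Since $\nabla L_I$ is $14$-Lipschitz, $\Gamma\le C(A+1)$ as well, and Lemma \ref{lem:peel} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
We derive the lower bounds in three steps: (1) a Gaussian is close to its random hyperplane sections; (2) a mechanism that cannot tell an affine subspace from its section cannot output a point near the subspace; and (3) small Mahalanobis error requires such a point.

Let $k\ge3$ and $\tau\ge0$, and let $v$ be uniform on the unit sphere $\mathbb S^{k-1}$. Define the \textit{section} $Q_v^\tau$ as follows. Draw $z\sim\N(0,\Id_k)$, set $\varrho:=\max\{|z|,\tau\}$, and output a uniformly random point of $\{x:|x|=\varrho,\ \ip xv=\tau\}$.

\begin{lemma}\label{lem:section}
The family $\{Q_v^\tau\}$ is $C(\tau/\sqrt k+1/k)$-close to $P=\N(0,\Id_k)$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, consider the operator on $L^2(\mathbb S^{k-1})$ that maps $h$ to the function whose value at $v$ is the average of $h$ over $\{x:\ip xv=t\}$. By the Funk--Hecke and Laplace formulas \cite{AH}, it multiplies the spherical harmonics of degree $l$ by $\E(t+\mathrm i\sqrt{1-t^2}\,u_1)^l$, where $u$ is uniform on $\mathbb S^{k-2}$. For $l=1$ this equals $t$. For $l\ge2$ its absolute value is at most $\E[t^2+(1-t^2)u_1^2]\le t+\frac1{k-1}$. So the operator has norm at most $t+\frac1{k-1}$ on functions with mean zero.

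Let $\bar Q:=\E_vQ_v^\tau$. We apply this bound on each sphere of radius $\varrho$, with $t=\tau/\varrho$. Cauchy--Schwarz over $\varrho$ and $\E|z|^{-2}=\frac1{k-2}$ give
\[
\E_v(Q_v^\tau h-\bar Qh)^2\le\E\Big(\frac\tau\varrho+\frac1{k-1}\Big)^2\,\bar Q[h^2]\le C\Big(\frac{\tau^2}k+\frac1{k^2}\Big)\bar Q[h^2].
\]
Next, $P$ and $\bar Q$ can be coupled to agree unless $|z|<\tau$, which has probability at most $\frac{\tau^2}{k-2}$. So $(\bar Qh-Ph)^2\le\frac{2\tau^2}{k-2}(P[h^2]+\bar Q[h^2])$. The lemma follows with $\nu=(P+\bar Q)/2$.
\end{proof}

Let $3\le k\le d/2$. We say that a mechanism \textit{locates $k$-flats within $\xi$} if the following holds for every $|\mu|\le R$ and every $k$-dimensional subspace $U\subset\R^d$, with orthogonal projection $\Pi_U$. On $n$ samples from $\N(\mu,\Pi_U)$, its output $\hat\mu$ is within distance $\xi$ of $\mu+U$ with probability at least $2/3$. Both $\mu$ and the empirical mean lie in $\mu+U$, so estimating either one with $\ell_2$ error $\xi$ is at least as hard.

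\begin{lemma}\label{lem:reduce}
Suppose $M$ locates $k$-flats within $\xi$, and let $0<\tau\le R$. Suppose also that $K\le K_0$ for all $\mu$ and $U$, where each $P_i$ is $\N(\mu,\Pi_U)$ and each $Q_{i,v}$ is the section $Q_v^\tau$ inside $U$, translated by $\mu$. Then $\xi\ge\tau\exp(-5-6K_0/d)$.
\end{lemma}
\begin{proof}
Assume $\xi<\tau$. We compare two experiments. In both, $U$ is uniformly random, $v$ is a uniform unit vector in $U$, $U_v:=U\cap v^\perp$, and $o=\mu+\tau v$.
\begin{itemize}
\item In the first, $\mu$ is uniform in the ball of radius $\tau$, independently of $(U,v)$, and $M$ runs on samples from $\N(\mu,\Pi_U)$.
\item In the second, $o$ is uniform in the ball of radius $2\tau$, independently of $(U,v)$, and $M$ runs on samples from the section.
\end{itemize}
By the chain rule, the KL divergence of the first law of $(U,v,o,\hat\mu)$ from the second is at most $d\log2+K_0$. Let $\mathcal A$ be the event that $\hat\mu$ is within $\xi$ of $\mu+U$ and $\ip{\hat\mu-\mu}v\le0$.

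In the first experiment, $v$ is uniform in the unit sphere of $U$ given $(U,\mu,\hat\mu)$. So $\Pr[\mathcal A]\ge1/3$.

In the second, the section is rotation invariant in $o+U_v$, so its law depends only on $(o,U_v)$. Given $(o,U_v,\hat\mu)$, the vector $v$ is therefore uniform on the $(d-k)$-dimensional unit sphere of $U_v^\perp$. Let $z$ be the projection of $o-\hat\mu$ onto $U_v^\perp$. On $\mathcal A$ we have $\ip zv\ge\tau$, and $z$ is within $\xi$ of the line $\R v$. Thus $v$ makes an acute angle with $z$ whose sine is at most $\xi/\tau$. This spherical cap has measure at most $(\xi/\tau)^{d-k}\le(\xi/\tau)^{d/2}$.

Data processing on the indicator of $\mathcal A$ now gives $\frac d6\log\frac\tau\xi-\log2\le d\log2+K_0$. The lemma follows, since $d\ge6$.
\end{proof}

\begin{theorem}\label{thm:flat}
Let $3\le k\le d/2$. If a noisy-sum mechanism with budget $\rho\le c/\log n$ locates $k$-flats within $\xi$, then
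\[
\xi\ge c\min\Big\{R,\ \frac{\sqrt{dk}}{\sqrt\rho\,n}\Big\}\exp\Big(-\frac{C\rho n^2}{dk^2}\Big).
\]
\end{theorem}
\begin{proof}
Let $\tau$ be the minimum in the statement. By Lemma \ref{lem:section}, $A^2\le C\rho n^2(\tau^2/k+1/k^2)\le C(d+\rho n^2/k^2)$. By Theorem \ref{thm:kl}, we can apply Lemma \ref{lem:reduce} with $K_0=C(d+\rho n^2/k^2)$.
\end{proof}

\begin{theorem}\label{thm:mah}
Let $d\ge C$, $\alpha\le1$, $\kappa\ge2$, and $R\ge\sqrt{\kappa d}$. If a noisy-sum mechanism with budget $\rho\le c/\log n$ has Mahalanobis error $\alpha$, then
\[
n\ge c\,\frac{d^{3/2}}{\sqrt\rho}\sqrt{\log\Big(1+\frac{\kappa}{d\alpha^2}\Big)} .
\]
\end{theorem}
\begin{proof}
Let $k:=\lfloor d/2\rfloor$ and $\sigma:=\sqrt{\kappa-1}$. Given $x_i\sim\N(\mu,\Pi_U)$ with $|\mu|\le\sqrt d$, we draw $z_i\sim\N(0,\Id)$ as coins, run the mechanism on the points $\sigma x_i+z_i$, and divide its output by $\sigma$. This is a noisy-sum mechanism with the same budget. The points have covariance $\sigma^2\Pi_U+\Id$, which is the identity on $U^\perp$. So the new mechanism locates $k$-flats within $\alpha/\sigma$, with prior radius $\sqrt d$.

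If $\rho n^2\le k$, then Theorem \ref{thm:flat} gives $\alpha\ge c\sqrt d$, which is false for $d\ge C$. Otherwise, with $s:=\rho n^2/d^3$, it gives $\kappa/(d\alpha^2)\le Cse^{Cs}\le e^{2Cs}-1$. Solving for $s$ proves the theorem.
\end{proof}

\begin{remark}\label{rem:tight}
Both theorems remain true if a fixed subset of the inputs is centered, that is, drawn with mean $0$ and the same covariance. For these inputs we use the untranslated section $Q_v^0$, whose law depends only on $U_v$. This covers the preconditioner of \cite{KLSU}, which applies noisy sums to the differences $(x-x')/\sqrt2$ of disjoint pairs of samples.

Suppose $R$, $\kappa$, $1/\alpha$, and $1/\rho$ are at most polynomial in $d$. Running \cite{HLY} with or without that preconditioner, whichever is cheaper, achieves Mahalanobis error $\alpha$ with
\[
n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+\frac1{\sqrt\rho}\min\Big\{\frac{d\sqrt\kappa}\alpha,\ d^{3/2}\Big\}\Big).
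\]
Up to logarithmic factors, the first two terms are needed even when $\Sigma$ is known \cite{KLSU}, and Theorem \ref{thm:mah} matches the third.
\end{remark}

\section{Extension to Larger Budgets}
Lemmas \ref{lem:mom} and \ref{lem:peel} hold for all $\rho\le1$, so only the bound on $\Gamma$ has to be replaced. We obtain a weaker one by comparing the posterior with a product distribution.

\begin{theorem}\label{thm:kl2}
In the setting of Section \ref{sec:method}, $K\le CA(A+\sqrt n)$ for every $\rho\le1$.
\end{theorem}
\begin{proof}
Fix $I$. Let $S_0:=\sum_{i\in I}P_i^*\phi_i$ and $\theta:=Y_I-S_0$, so that $\theta=\E[g'\mid\mathcal G_I]$ by (F2). For $i\in I$, define
\[
u_i(x):=\log r_i(Y_I,x)-\E[\ip{g'}{\phi_i(x)-\phi_i(X_i)}\mid\mathcal G_I]+\eta^2/2 .
\]
By \eqref{eq:r} and Jensen's inequality, $u_i\ge0$. The inner product is a sum of martingale differences with total variance at most $\eta^2$, so $\|u_i(x)\|\le C$ by Lemma \ref{lem:mom}. The same lemma and H\"older's inequality give $\E\,\tilde Q_iu_i=\E[Q_i[r_iu_i]/Z_i]\le C$. Note also that $e^{\ip\theta{\phi_i}}Q_i\propto e^{-u_i}\tilde Q_i$.

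Let $|z|\le2\eta$ and $S:=\sum_{i\in I}\phi_i(x_i)$, and let $\Pi$ be $\prod_{i\in I}Q_i$ reweighted by $\gamma(Y_I+z-S)$. Expanding the square shows that
\[
\Pi\propto e^{-H}\prod_{i\in I}\tilde Q_i,\qquad H:=\sum_{i\in I}u_i(x_i)+\tfrac12|S-S_0-z|^2 .
\]
Reweighting by $e^{-H}$ can only decrease the mean of $H$. Hence, with $b_i$ as in \eqref{eq:grad},
\[
|\Pi[S]-S_0-z|^2\le2\,\Pi[H]\le2\sum_{i\in I}\tilde Q_iu_i+n\eta^2+\Big(\Big|\sum_{i\in I}b_i\Big|+2\eta\Big)^2 .
\]
The right side does not depend on $z$, and its expectation is at most $C(n+A^2)$. The same bound holds with $P_i$ in place of $Q_i$. By \eqref{eq:tweedie}, $\nabla L_I(Y_I+z)$ is the difference of the two posterior means of $S$. So $\Gamma\le C(A+\sqrt n)$, and Lemma \ref{lem:peel} completes the proof.
\end{proof}

\begin{corollary}\label{cor:const}
Let $d\ge6$, $\alpha\le1$, $\kappa\ge Cd$, and $R\ge\sqrt{\kappa d}$. If a noisy-sum mechanism with budget $\rho\le1$ has Mahalanobis error $\alpha$, then $n\ge d^{4/3}$.
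\end{corollary}
\begin{proof}
As in Theorem \ref{thm:mah}, we can locate $\lfloor d/2\rfloor$-flats within $1/\sqrt{\kappa-1}$. Suppose $n<d^{4/3}$, and take $\tau=1/\sqrt d$. Then $\beta\le C/d$ and $A\le Cd^{1/3}$, so $K\le Cd$ by Theorem \ref{thm:kl2}. Lemma \ref{lem:reduce} gives $1/\sqrt{\kappa-1}\ge c/\sqrt d$, which is false once $\kappa/d$ exceeds a large enough constant.
\end{proof}

We leave open whether the exponent $3/2$ continues to hold for constant $\rho$.

\end{document}
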